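\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=2.3cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Exp}{\mathrm{Exp}(1)}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Hitting times for dissipative random dynamical systems whose noise vanishes on a manifold, with application to overparametrized stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Overparametrized models fit their training data exactly. Their global minimizers form a manifold $M$, and the noise of Stochastic Gradient Descent vanishes on $M$. The theory that identifies the time needed to reach a small target with the inverse of its stationary measure requires a nondegenerate noise, and so leaves out this regime.

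We determine the limit law of the time needed to reach loss $\eps$ for Gaussian noise vanishing on a compact manifold of minimizers, at fixed step size and with arbitrary spurious minima. There are three phases, according to the sign of the least normal Lyapunov exponent on $M$. If it is negative, the time is logarithmic in $1/\eps$, with a random slope and Gaussian fluctuations. If it is positive, the time is polynomial and exponentially distributed, and the stopped algorithm selects the minimizer with the least Cram\'er exponent. If it is zero, universal laws appear which depend on $k=\dim M$ and are exponential exactly when $k\ge2$. For $k\ge3$ the critical system is mixing, but the hitting time is of the order of the inverse measure raised to the power $(k+2)/(k-2)$.
\end{abstract}

\section{Introduction}

Training a neural network amounts to minimizing an empirical loss
\[
f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\R^d,\quad f_i\ge0 .
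\]
The basic method is Stochastic Gradient Descent (SGD), which follows a noisy estimate of $-\nabla f$. If it is stopped at tolerance $\eps$, its cost is the hitting time
\[
\tau_\eps=\inf\{j\ge0:\ X_j\in A_\eps\},\qquad A_\eps=\{f\le\eps\},
\]
and its output is $X_{\tau_\eps}$. This paper describes both as $\eps\to0$.

\subsection{The problem of reaching zero loss in deep learning}

\subsubsection{The interpolation regime}
Large networks can make all the $f_i$ vanish simultaneously, typically on a manifold $M$ of positive dimension. Every $\nabla f_i$ vanishes on $M$, so the gradient noise near $M$ has variance of order $f$. This explains the fast convergence of SGD with constant step size on convex problems \cite{MBB}. Wojtowytsch proposed this scaling as a model for nonconvex problems. He proved almost sure exponential convergence to global minimizers under suitable conditions and for small steps \cite{W1}. For a diffusion with isotropic noise of this type he studied invariant densities given by powers of $f$, and the minima they favour \cite{W2}.

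\subsubsection{Stability of minimizers}
At larger step sizes a minimizer $m$ may attract or repel the algorithm. This is decided by a Lyapunov exponent $\lambda(m)$, as shown by Chemnitz and Engel \cite{CE}; see also \cite{ZLGU}. Gess and Heydecker \cite{GH} use a related drift and its large deviations to study spikes of the loss. The exponent varies along $M$ and may change sign. Local stability does not tell how long the algorithm takes from an arbitrary initialization, nor what it returns when no minimizer is stable.

\subsection{Our approach: the hitting time of a low-loss set}

Our starting point is the work of Galatolo and Chr\'etien \cite{GC}. For dissipative systems with uniformly smooth noise and a unique stationary measure $\mu$, they obtain an exponential law for the hitting time of a small ball $A$, in agreement with the principle
\begin{equation}\label{eq:principle}
\tau_A\ \text{ is of order }\ 1/\mu(A).
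\end{equation}
Both hypotheses fail under interpolation. The transition densities blow up at the target, and every measure on $M$ is stationary.

We find what replaces \eqref{eq:principle}. Put $L=\frac12\log(1/\eps)$, $k=\dim M$ and $\lambda_*=\min_M\lambda$, and let $\kappa_*$ be the minimum of the Cram\'er exponent defined below. When these minima are nondegenerate, the answer is as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Phase & Order of $\tau_\eps$ & Limit law & Order of $\mu(A_\eps)\tau_\eps$\\
\midrule
$\lambda_*<0$ & $L$ & random slope, Gaussian correction & no $\mu$ off $M$\\
$\lambda_*=0$, $k\le1$ & $L^2$ & explicit, not exponential & no $\mu$ off $M$\\
$\lambda_*=0$, $k=2$ & $L^2\log L$ & exponential & no $\mu$ off $M$\\
$\lambda_*=0$, $k\ge3$ & $L^{1+k/2}$ & exponential & $L^2$\\
$\lambda_*>0$ & $L^{k/2}\eps^{-\kappa_*/2}$ & exponential, extremal index $<1$ & $1$\\
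\bottomrule
\end{tabular}
\end{center}

In the optimization literature, hitting times have been bounded for approximate stationary points \cite{CDT}, and estimated for fixed targets in the small noise limit \cite{AIMM}, recently also for singular wells of diffusions \cite{WZ}. Here, as in \cite{GC}, the dynamics is fixed and the target shrinks.

The closest mathematical antecedents are due to Baxendale and Stroock \cite{BS} and Baxendale \cite{B}. For a diffusion near a fixed point, or a two-point motion near the diagonal, they relate transience, null recurrence and positive recurrence to the sign of a Lyapunov exponent. They also relate the mass of small neighbourhoods to a root of the moment Lyapunov function. Freidlin and Koralov \cite{FK} study diffusions near invariant surfaces on which the motion is ergodic. Power laws and extremal indices for linear recursions go back to \cite{K,HRRV}. In those settings each invariant set carries a single exponent, and our case $k=0$ is the discrete time counterpart of that theory.

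The new feature here is a continuum of fixed points with a continuum of exponents. Nothing averages along $M$, and each excursion towards $M$ picks its own exponent. The powers of $L$ involving $k$, the critical dimension two, the heavy tail of the slope and the selection of a minimizer all come from this. The fourth line of the table also gives a mixing system in which \eqref{eq:principle} fails by a power. Earlier examples of such a failure \cite{GP,GRS} rely on arithmetic properties of rotations.

As in the SGD model of \cite{GC}, our noise is Gaussian, but its covariance may depend on the state. We do not treat finitely supported noise or noncompact $M$.

\section{Main Results}

\subsection{Dissipative systems with vanishing noise and their hitting time distribution}

Let $f:\R^d\to[0,\infty)$ be smooth, with $\liminf_{|x|\to\infty}f>0$. We suppose that $M=\{f=0\}$ is a nonempty compact submanifold without boundary, of dimension $k\ge0$ and codimension $n\ge1$. We also suppose that $\nabla^2f$ is positive definite on the normal spaces $N_m$, and that the normal bundle is trivial. These two conditions hold when $f=|F|^2$ and $0$ is a regular value of $F$.

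By the Morse lemma with parameters, for small $r_0$ a point $x$ of $U=\{f\le r_0^2\}$ is described by its nearest point $m\in M$ and a vector $v\in\R^n$, with
\[
f(x)=|v|^2,\qquad x=m+E_mv+O(|v|^2).
\]
Here $E_m:\R^n\to N_m$ is an isomorphism. We write $v=ru$ with $|u|=1$ and $r=e^{-y}$, and call $y$ the \emph{depth}. Thus $A_\eps=\{y\ge L\}$.

On $\cX=\R^d\setminus M$ consider the system
\begin{equation}\label{eq:system}
X_{j+1}=T(X_j)+\Sigma(X_j)^{1/2}\xi_{j+1},
\end{equation}
where the $\xi_j$ are independent standard Gaussian vectors. Its annealed Koopman operator is $P\phi(x)=\E_x\phi(X_1)$.

\paragraph{Standing assumptions.}
\begin{description}
\item[(a) The noise is nondegenerate away from $M$.] $T$ and $\Sigma$ are continuous. Outside each neighbourhood of $M$, $\Sigma$ is bounded below by a positive multiple of the identity.
\item[(b) Dissipativity.] For some $\gamma>0$ and $\vartheta<1$, the function $V(x)=e^{\gamma|x|}$ satisfies $PV\le\vartheta V+C$.
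\item[(c) Interpolation.] For some $\beta\ge1$ the following holds. Given $X_0=(m,ru)\in U$, write
\[
X_1=m+rY+r^\beta W,\qquad Y\in N_m,\quad W\in T_mM .
\]
The mean and covariance of $Y+W$ extend to smooth functions of $(m,u,r)$ for $0\le r\le r_0$, and this covariance is positive definite.
\end{description}
The exponent $\beta$ allows the motion along $M$ to be weaker than the motion across it.

\begin{definition}
The \emph{linearized chain} at $m$ is the chain $v_{j+1}=|v_j|Z$ on $\R^n\setminus\{0\}$, where $Z$ has the law of $E_m^{-1}Y$ at $(m,v_j/|v_j|,0)$. For $s<n$ put
\[
\Lambda_m(s)=\lim_{j\to\infty}\frac1j\log\E|v_j|^{-s},\qquad \lambda(m)=-\Lambda_m'(0),\qquad\sigma^2(m)=\Lambda_m''(0).
\]
The \emph{Cram\'er exponent} $\kappa(m)$ is the unique zero of $s\mapsto\Lambda_m(s)/s$.
\end{definition}

Thus $\lambda(m)$ is the almost sure growth rate of $\log|v_j|$. In Section \ref{sec:op} we check that these functions are smooth, that $\sigma>0$, and that $\kappa<n$ has the sign of $\lambda$. Let $\lambda_*=\min\lambda$ and $\kappa_*=\min\kappa$. Some statements use one more condition.
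\begin{description}
\item[(d) Nondegenerate minimum.] $\kappa$ attains its minimum at a single point $m_*$, with positive definite Hessian if $k\ge1$.
\end{description}
When $\lambda_*=0$, this is equivalent to the same condition on $\lambda$.

\paragraph{Main results.} We write $\Rightarrow$ for convergence in distribution as $\eps\to0$.

\begin{theorem}\label{thm:main}
Assume (a)--(c), and let $X_0=x$ be any point of $\cX$.

\smallskip\noindent\textbf{I. Stable phase.} If $\lambda_*<0$, then $X_j$ converges almost surely to a point $X_\infty\in M$. The law of $X_\infty$ has density $c_x(m)\max(-\lambda(m),0)$, where $c_x$ is continuous and positive on $M$. With $\lambda_\infty=|\lambda(X_\infty)|$, we have $\tau_\eps/L\to1/\lambda_\infty$ almost surely and
\[
\frac{\lambda_\infty^{3/2}}{\sigma(X_\infty)\sqrt L}\Big(\tau_\eps-\frac L{\lambda_\infty}\Big)\Rightarrow\mathcal N(0,1).
\]

\noindent\textbf{II. Unstable phase.} If $\lambda_*>0$, there is a unique stationary probability $\mu$ on $\cX$, and $\mu(A_\eps)=\eps^{\kappa_*/2+o(1)}$. There are numbers $\theta_\eps$ in a compact subset of $(0,1)$ such that
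\[
\theta_\eps\,\mu(A_\eps)\,\tau_\eps\Rightarrow\Exp .
\]
Under (d), $\mu(A_\eps)\sim C\eps^{\kappa_*/2}L^{-k/2}$ for some $C>0$, and $\theta_\eps$ tends to the extremal index $\theta(m_*)$ given by \eqref{eq:theta}.

\smallskip\noindent\textbf{III. Critical phase.} Suppose that $\lambda_*=0$ and (d) holds. Put $\sigma_*=\sigma(m_*)$.
\begin{itemize}
\item If $k\le1$, then $\sigma_*^2\tau_\eps/(2L^2)$ converges in distribution. The Laplace transform of the limit at $w>0$ is $1/\cosh\sqrt w$ for $k=0$. For $k=1$ it is
\[
\frac{\int_\R e^{-s^2}\,\omega/\sinh\omega\ ds}{\int_\R(\omega\coth\omega-s^2)\,ds},\qquad\omega=\sqrt{s^4+w}.
\]
\item If $k=2$, then $\dfrac{\pi^2\sigma_*^2}{12L^2\log L}\,\tau_\eps\Rightarrow\Exp$.
\item There is a stationary probability $\mu$ on $\cX$ if and only if $k\ge3$. In that case it is unique, $\mu(A_\eps)\sim CL^{1-k/2}$ for some $C>0$, and, with $\zeta$ the Riemann zeta function,
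\[
\frac{k(k-2)\,\zeta(1+k/2)\,\sigma_*^2}{8L^2}\ \mu(A_\eps)\,\tau_\eps\Rightarrow\Exp .
\]
\end{itemize}
Whenever the limit is $\Exp$, the mean of the rescaled hitting time tends to $1$.
\end{theorem}

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item In phase I, suppose that $\lambda$ vanishes somewhere and that $0$ is a regular value of $\lambda$. Then $\Pp_x(\lim_{\eps\to0}\tau_\eps/L>t)\sim Ct^{-2}$ as $t\to\infty$, with $C>0$.
\item In phases II and III, the distance from $X_{\tau_\eps}$ to $\{m\in M:\kappa(m)=\kappa_*\}$ tends to $0$ in probability.
\item In phase III with $k\ge3$, the law of $X_j$ converges to $\mu$ in total variation, but
\[
\frac{\log\tau_\eps}{-\log\mu(A_\eps)}\longrightarrow\frac{k+2}{k-2}\quad\text{in probability.}
\]
\end{enumerate}
\end{corollary}

\paragraph{Strategy of proof of the main result.}
We cut the orbit into independent cycles and study the expected occupation density $g$ of one cycle. The central estimate, Proposition \ref{prop:green}, is
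\[
g(m,y,u)\sim\rho_\infty(m)\,h_m(u)\,e^{-\kappa^+(m)y}\quad(y\to\infty),\qquad\kappa^+=\max(\kappa,0).
\]
It holds uniformly on $M$, including where $\lambda$ changes sign. To prove it we conjugate the transfer operator by $h_me^{-\kappa^+y}$. The result is close to a Markov kernel whose depth has nonpositive drift over \emph{every} point of $M$. We control this kernel by Lyapunov functions in the manner of Lamperti \cite{Lam,GW}, and by a coupling. All three phases are then read from $g$.

\subsection{Application to Stochastic Gradient Descent}

Let $f=N^{-1}\sum f_i$ be as above, with each $f_i\ge0$ smooth. For a step size $\delta>0$ consider
\begin{equation}\label{eq:sgd}
X_{j+1}=X_j-\delta\nabla f(X_j)+\delta\,\Sigma_0(X_j)^{1/2}\xi_{j+1}.
\end{equation}
Assume that $\nabla f$ is bounded and $\langle\nabla f(x),x\rangle\ge C_0|x|$ for large $x$, with $C_0>0$. Assume that $\Sigma_0$ is bounded and satisfies (a), and that near $M$
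\[
\Sigma_0(x)=\mathrm{Cov}_i\big(\nabla f_i(x)\big)+\varsigma f(x)I ,\qquad\varsigma>0 .
\]
This is the covariance of the sampled gradient, with an arbitrarily small regularization of the same order.

\begin{corollary}\label{cor:sgd}
Assumptions (a)--(c) hold for \eqref{eq:sgd} at every step size. The exponents $\lambda_*$ and $\kappa_*$ are continuous in $\delta$, negative for small $\delta$ and positive for large $\delta$. From any $x\notin M$, the probability that $f(X_j)\to0$ is one if $\lambda_*<0$, and zero otherwise. If $\lambda_*>0$, loss $\eps$ is still reached, in mean time $\eps^{-\kappa_*/2+o(1)}$.
\end{corollary}

For comparison, with additive Gaussian noise $1/\mu(A_\eps)$ has order $\eps^{-n/2}$. The exponent $\kappa_*$ is always smaller than $n$, and it tends to zero at the stability threshold.

\section{Transfer operators, Lyapunov functions and regeneration}

Constants $C,c>0$ may change from line to line. On $U\setminus M$ we use coordinates $x=(m,y,u)$, with $y\ge y_0=-\log r_0\ge1$, and the reference measure $dx=dm\,dy\,du$. In dimension zero, $dm$ or $du$ is counting measure. To points outside $U$ we assign depth $y_0$ and an arbitrary fixed value of $(m,u)$.

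\subsection{The transfer operators}\label{sec:op}

Let $q_m(u;t,u')$ be the density of $(-\log|Z|,Z/|Z|)$. It equals $e^{-nt}$ times a Gaussian density evaluated at $e^{-t}u'$. Hence it is smooth and positive, and it and its derivatives in $m$ are bounded by multiples of
\[
\Theta(t)=e^{-nt}\exp(-ce^{-2t}).
\]

For $s<n$ the kernel $\int e^{st}q_m(u;t,u')\,dt$ on the sphere is smooth and positive. By the Perron--Frobenius theorem its leading eigenvalue is simple and isolated. This eigenvalue is $e^{\Lambda_m(s)}$, and it depends smoothly on $(m,s)$, as do its eigenfunctions. The number $\Lambda_m''(s)$ is the asymptotic variance of the sum of the increments $t$ under the tilted kernel. It is positive, because $t$ has a density given $(u,u')$. Moreover $e^{\Lambda_m(s)}\ge\inf_u\E|Z|^{-s}$, which tends to infinity as $s\uparrow n$ and as $s\to-\infty$.

So $\Lambda_m(s)/s$ has positive derivative and exactly one zero $\kappa(m)$. This zero is smooth in $m$ and has the sign of $\lambda(m)$, and $\max\kappa<n$. Taylor's formula gives
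\begin{equation}\label{eq:taylor}
\lambda=\tfrac12\sigma^2\kappa+O(\kappa^2),\qquad\Lambda_m'(\kappa)=\tfrac12\sigma^2\kappa+O(\kappa^2).
\end{equation}

For $x'\in U$ let $p(x,x')$ be the transition density with respect to $dx'$. The transfer operator is $g\mapsto\int g(x)p(x,\cdot)\,dx$. By (a) and (c),
\begin{equation}\label{eq:outside}
p(x,x')\le Ce^{-ny'}\quad(x\notin U),\qquad\Pp_x(X_1\notin U)\le C\exp(-ce^{2y})\quad(x\in U).
\end{equation}

\begin{lemma}\label{lem:kernel}
For $x,x'\in U$ and $t=y'-y$ we have $p(x,x')\le Ce^{\beta ky}\Theta(t)$ and
\[
\Big|\int p\,dm'-q_m(u;t,u')\Big|+\Big|\int p\,dm-q_{m'}(u;t,u')\Big|\le Ce^{-y/2}\Theta(t).
\]
If $|m-m'|>e^{-y/2}$, then $p(x,x')\le C\exp(-ce^{y/4})\Theta(t)$.
\end{lemma}

\begin{proof}
Write $x'-m=rY+r^\beta W$ as in (c), and put $Z=v'/r=e^{-t}u'$ and $\Delta=|m'-m|/r^\beta$. Lebesgue measure is $|\det E_{m'}|(1+O(|v'|))e^{-ny'}dx'$. Hence $p$ equals $e^{-nt}r^{-\beta k}|\det E_{m'}|(1+O(|v'|))$ times the Gaussian density of (c) at $(Y,W)$. Since $x'-m'\in N_{m'}$,
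\begin{equation}\label{eq:geom}
rY=E_mv'+O(|m'-m|^2+|v'|^2),\qquad r^\beta W=m'-m+O\big(|m'-m|(|m'-m|+|v'|)\big).
\end{equation}

We always have $|v'|+|m'-m|\le C|x'-m|$. So $|Z|\le C(|Y|+|W|)$, which gives the first bound. If $|x'-m|$ is below a small constant, \eqref{eq:geom} gives $\Delta\le2|W|$. Otherwise $|Y|+|W|\ge c/r$. Thus on the set $|Z|+\Delta>r^{-1/8}$ we have $p\le C\exp(-cr^{-1/4})\Theta(t)$. This proves the last assertion.

On the complementary set, \eqref{eq:geom} gives $Y=E_mZ+O(r^{3/4})$ and $W=(m'-m)/r^\beta+O(r^{3/4})$, and $|m'-m|\le r^{7/8}$. Let $\gamma_{m,u}$ be the density of $(E_m^{-1}Y,W)$ at $r=0$, and let $\Pi_m$ be the projection onto $T_mM$. Comparing the Gaussian exponents, we get
\begin{equation}\label{eq:near}
p(x,x')=(1+O(r^{1/2}))\,e^{-nt}r^{-\beta k}\,\gamma_{\bar m,u}\big(Z,\Pi_{\bar m}(m'-m)/r^\beta\big)
\end{equation}
both for $\bar m=m$ and for $\bar m=m'$. Now integrate over the other base point, using the last argument of $\gamma_{\bar m,u}$ as the variable. The Jacobian is $r^{\beta k}(1+O(r^{7/8}))$, and the omitted Gaussian tail is $O(\exp(-cr^{-1/4})\Theta(t))$.
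\end{proof}

Since $\Lambda_m(\kappa^+(m))=0$, there is a function $h_m>0$, Lipschitz in $m$, with
\[
\iint h_m(u)e^{\kappa^+(m)t}q_m(u;t,u')\,dt\,du=h_m(u'),\qquad\int h_m\,du=1 .
\]
Put $G(x)=h_m(u)e^{-\kappa^+(m)y}$. Define the \emph{reversed chain} on $U\setminus M$ by
\[
\widehat P(x',dx)=\frac{G(x)p(x,x')}{I(x')G(x')}\,dx,
\]
where $I(x')$ makes the total mass one. Its linearized version is the Markov kernel
\[
\widehat q_m(u';t,u)=h_m(u)e^{-\kappa^+(m)t}q_m(u;-t,u')/h_m(u').
\]
Let $b(m)$ be the stationary mean of the increment $t$ for a linearized kernel. For $q_m$ it is $-\lambda(m)$. For $\widehat q_m$ the logarithmic eigenvalue is $s\mapsto\Lambda_m(\kappa^+-s)$, so by convexity
\begin{equation}\label{eq:sign}
b(m)=-\Lambda_m'(\kappa^+(m))\le0\quad\text{for every }m\in M .
\end{equation}

\begin{lemma}\label{lem:close}
There is $\alpha>0$ such that $I=1+O(e^{-\alpha y})$ and the following holds for one step $(m,y,u)\to(m_1,y+t,u_1)$, from a point of $U$, of either the original or the reversed chain.
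\begin{enumerate}
\item The law of $(t,u_1)$ differs from the linearized law at $(m,u)$ by at most $Ce^{-\alpha y}$, in total variation weighted by $e^{\alpha|t|}$.
\item $\E\big[e^{\alpha|t|}|m_1-m|\big]\le Ce^{-\alpha y}$.
\end{enumerate}
Moreover, let $\iota$ be a chart of $M$, with $m$ in a fixed compact part of its domain. For the reversed chain, the law of $\big(t,u_1,e^{\beta(y+t)}(\iota(m_1)-\iota(m))\big)$ is within $Ce^{-\alpha y}$ in total variation of a law which depends only on $(m,u)$, and is Lipschitz in $m$ for that distance.
\end{lemma}

\begin{proof}
For the original chain use Lemma \ref{lem:kernel} and \eqref{eq:outside}. For the reversed chain, going from $x'$ to $x$, return to the notation $t=y'-y$. If $|m-m'|\le e^{-y/2}$, then
\[
\frac{G(x)}{G(x')}=\frac{h_{m'}(u)}{h_{m'}(u')}\,e^{\kappa^+(m')t}\,\big(1+O(ye^{-y/2})\big).
\]
Otherwise the last factor is at most $e^{Cy}$, which the last bound of Lemma \ref{lem:kernel} absorbs.

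Choose $\alpha<1/3$ such that $e^{\kappa^+t}\Theta(t)\le Ce^{-3\alpha|t|}$ on $M$. After integration in $m$, the density of $I\widehat P$ differs from that of $\widehat q_{m'}$ by at most
\[
Ce^{-y/3}e^{-3\alpha|t|}\le Ce^{-\alpha y'}e^{-2\alpha|t|}.
\]
The same bound holds for the integral of $|m-m'|$. The missing range $y<y_0$ has weighted $\widehat q_{m'}$-mass $O(e^{-2\alpha y'})$. This proves the estimate on $I$ and both items.

For the last statement use \eqref{eq:near} with $\bar m=m'$ in the same computation, without integrating in $m$. There we may substitute $\Pi_{m'}(m'-m)=D\iota(m')^{-1}(\iota(m')-\iota(m))+O(|m'-m|^2)$ at a further relative cost $O(r^{1/2})$.
\end{proof}

\subsection{Lyapunov functions adapted to the system}

In this subsection $\bar P$ is either $P$ or $\widehat P$, and $\E_{m,u}$ refers to one step of the corresponding linearized kernel. The direction $u$ is then a uniformly ergodic chain. So there are bounded functions $\psi_1,\psi_2$ of $(m,u)$, Lipschitz in $m$ and of stationary mean zero, which solve
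\begin{align*}
\E_{m,u}[t+\psi_1(m,u_1)]-\psi_1(m,u)&=b(m),\\
\E_{m,u}[\tfrac12t^2+t\psi_1(m,u_1)+\psi_2(m,u_1)]-\psi_2(m,u)&=\tfrac12D(m).
\end{align*}
Expanding the eigenvalue equation to second order shows that $D$ is $b^2$ plus the asymptotic variance. Thus $D$ is continuous and positive, and $D(m)=\sigma^2(m)$ where $\lambda(m)=0$. For a smooth $\chi:\R\to\R$ put
\[
\widetilde\chi=\chi(y)+\chi'(y)\psi_1+\chi''(y)\psi_2,\qquad N_i(y)=\sup_t e^{-\alpha|t|/2}|\chi^{(i)}(y+t)| .
\]

\begin{lemma}\label{lem:gen}
On $U$ we have
$\ \bar P\widetilde\chi-\widetilde\chi=b(m)\chi'(y)+\frac12D(m)\chi''(y)+O\big(N_3+e^{-\alpha y}(N_1+N_2)\big)$.
\end{lemma}

\begin{proof}
The function $\widetilde\chi(m_1,y+t,u_1)-\chi(y)$ and its Lipschitz constant in $m_1$ are at most $C(N_1+N_2)e^{\alpha|t|}$. By Lemma \ref{lem:close} we may replace the step by the linearized one, with $m_1=m$. Then apply Taylor's formula in $t$ and the two equations above.
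\end{proof}

Fix a small $\eta>0$, and let
\[
S_a=\inf\{j\ge0:\ y_j\le a\ \text{ or }\ b(m_j)>\eta/y_j\}.
\]
The second alternative never occurs for the reversed chain, by \eqref{eq:sign}. Nor does it occur for the original chain when $\lambda_*\ge0$.

\begin{lemma}\label{lem:lyap}
There is $a_0$ such that the following hold, uniformly in $a\ge a_0$ and in starting points of depth $y>a$.
\begin{enumerate}
\item $S_a<\infty$ almost surely, and $\Pp(\max_{j\le S_a}y_j\ge B)\le C\sqrt{y/B}$.
\item $\E\sum_{j<S_a}(y_j-a+1)^{-3}\le C$.
\item $\E\sum_{j<S_a}\big(e^{-\alpha y_j}+|m_{j+1}-m_j|\big)\le Ce^{-\alpha a}$, and $\Pp(y_{S_a}<a-z)\le Ce^{-\alpha z}$ for $z\ge0$.
\item If $b\le0$ on $M$, the expected exit time of the depth from $(a,B)$ is at most $CB^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:gen} to three functions, each extended smoothly to $\R$ with bounded derivatives.

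For $\chi=\sqrt y$, small $\eta$ and large $a_0$, the process $\widetilde\chi$ stopped at $S_a$ is a supermartingale bounded below. This gives the maximal inequality, and shows that $y_j$ is bounded on $\{S_a=\infty\}$. That event is therefore null, since each step lowers the depth by at least one with probability at least $c$.

Next take a bounded $\chi$ equal to $-1/z$ for $z=y-a+a_0\ge1$. For $y>a$ we have $a_0<z\le y$. So before time $S_a$,
\begin{equation}\label{eq:super}
\bar P\widetilde\chi-\widetilde\chi\le-c\,(y-a+a_0)^{-3}.
\end{equation}
As $\widetilde\chi$ is bounded, item 2 follows. Item 3 follows from item 2 and Lemma \ref{lem:close}, because a jump from $y_j$ to below $a-z$ has probability at most $Ce^{-\alpha(y_j-a+z)}$.

Finally take $\chi=\phi(y/B)$, with $\phi$ bounded, and with $\phi'\ge0$ and $\phi''=-1$ on $[0,1]$. On $(a,B)$ the drift is at most $-cB^{-2}+Ce^{-\alpha y}$. Together with item 3 this gives item 4.
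\end{proof}

\subsection{Regeneration and the Green measure}

Choose $V_0$ such that $U\subset\{V\le V_0\}$ and $PV\le V-1$ on $\{V>V_0\}$. The sets $C_\ell=\{y\le\ell,\ V\le V_0\}$ are compact in $\cX$.

Let $\nu$ be the uniform law on a closed ball disjoint from $U$. On that ball $P(x,\cdot)\ge s_0\nu$ for some $s_0\in(0,1)$. We use the splitting construction \cite{Num}: at each visit to the ball, with probability $s_0$ the next point is drawn from $\nu$. Let $R\ge1$ be the time at which the first such point is drawn. For an initial law $\nu_0$, equal either to $\nu$ or to some $P(x,\cdot)$, the \emph{Green measure} is
\[
\cG=\E_{\nu_0}\sum_{j<R}\delta_{X_j}.
\]

\begin{lemma}\label{lem:apriori}
We have $\cG(\cX\setminus U)<\infty$. On $U\setminus M$ the measure $\cG$ has a continuous positive density $g$, and
\begin{equation}\label{eq:green}
g(x')=\int_Ug(x)p(x,x')\,dx+g_0(x'),\qquad0\le g_0(x')\le Ce^{-ny'}.
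\end{equation}
\end{lemma}

\begin{proof}
From $C_\ell$, the cycle ends within $\ell+3$ steps with probability at least $c^\ell$. Indeed, the orbit can lower its depth by between one and two units per step until it reaches $C_{a_0}$, and then regenerate. Hence $\cG(C_\ell)\le C^\ell$.

An excursion in $\{V>V_0\}$ starting at $x'$ has mean length at most $V(x')$. So
\[
\cG(V>V_0)\le\nu_0(V)+\int_{V\le V_0}\E_x[V(X_1);X_1\notin U]\,d\cG(x).
\]
By \eqref{eq:outside} and the Cauchy--Schwarz inequality, the integrand decays doubly exponentially in $y$. So the integral is finite.

On $U$ we have $\cG=\nu_0+\cG P$. With \eqref{eq:outside} this gives \eqref{eq:green} and positivity. For fixed $a$, the function $\sup_{y'\le a}p(x,x')$ is bounded and decays doubly exponentially in $y$, by Lemma \ref{lem:kernel}. It is therefore $\cG$-integrable, and continuity follows by dominated convergence.
\end{proof}

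\begin{lemma}\label{lem:dich}
Let $x\in\cX$. If $\lambda_*\ge0$, then $R<\infty$ almost surely under $\Pp_x$. If $\lambda_*<0$, then almost surely $X_j$ converges to a point of $M$ where $\lambda<0$.
\end{lemma}

\begin{proof}
Take $a$ large and put $\cZ=\{y>a,\ \lambda(m)<-\eta/y\}$. By (b) and Lemma \ref{lem:lyap}, from every point the orbit reaches $C_a\cup\cZ$ with probability at least $1/2$. If $\lambda_*\ge0$, then $\cZ$ is empty. So $\inf_x\Pp_x(R<\infty)>0$, and L\'evy's zero--one law gives the first claim.

If $\lambda_*<0$, then $\cZ$ has interior points and is reached from $C_a$ in one step with probability at least $c$. By the same zero--one law, it suffices to bound from below, uniformly on $\cZ$, the probability of the stated convergence.

Start at $(m,y,u)\in\cZ$ and put $\varrho=-\lambda(m)>\eta/y$. By Lemma \ref{lem:gen} with $\chi(y)=y$, as long as the orbit stays in $U$,
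\begin{equation}\label{eq:mart}
y_j=y+\cM_j-\sum_{i<j}\lambda(m_i)+O\Big(1+\sum_{i<j}e^{-\alpha y_i}\Big).
\end{equation}
Here $\cM$ is a martingale whose increments have uniformly bounded conditional exponential moments. Stop it at the first time $S$ when $y_j<(y+\varrho j)/2$ or $|\lambda(m_j)+\varrho|>\varrho/4$. The supermartingale $\exp(-s\cM_j-Cs^2j)$, with $s=c\varrho$, gives
\[
\Pp\big(\exists j\le S:\ \cM_j<-(y+\varrho j)/4\big)\le e^{-c\varrho y}\le e^{-c\eta}<1 .
\]
Also $\sum_{j<S}e^{-\alpha y_j}\le Ce^{-\alpha y/2}/\varrho$, which is $o(\varrho)$ uniformly on $\cZ$ as $a\to\infty$. By Lemma \ref{lem:close}, the same bound holds for $\E\sum_{j<S}|m_{j+1}-m_j|$. Hence the second stopping condition occurs with probability $o(1)$.

Outside these two events, \eqref{eq:mart} excludes the first stopping condition. Then $S=\infty$, $y_j\to\infty$, and $m_j$ converges to a point where $\lambda\le-3\varrho/4$.
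\end{proof}

When $\lambda_*\ge0$ the chain on $\cX$ is therefore Harris recurrent, and it is aperiodic. By the standard theory \cite{Num}, $\cG$ with $\nu_0=\nu$ is its unique $\sigma$-finite invariant measure up to scale. If $\cG(\cX)=\E_\nu R$ is finite, the law of $X_j$ converges in total variation to $\mu=\cG/\cG(\cX)$.

\section{The Green density near the minimizers and the hitting time}

\subsection{Asymptotics of the Green density}

\begin{proposition}\label{prop:green}
The ratio $\rho=g/G$ is bounded above and below by positive constants. There is a continuous function $\rho_\infty>0$ on $M$ such that $\rho(m,y,u)\to\rho_\infty(m)$ as $y\to\infty$, uniformly in $(m,u)$.
\end{proposition}

\begin{proof}
Let $\widehat X_j$ be the reversed chain. Dividing \eqref{eq:green} by $G$ gives
\begin{equation}\label{eq:rho}
\rho=I\,\widehat P\rho+\rho_0,\qquad0\le\rho_0\le Ce^{-\alpha y}.
\end{equation}

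\emph{Step 1: bounds.} Add a constant to the function in \eqref{eq:super}, with $a=a_0$, to obtain $\Psi$ with $1\le\Psi\le C$. For some $a_1$, we have $I\widehat P\Psi+\rho_0\le\Psi$ on $\{y>a_1\}$. Choose $A\ge1$ with $\rho\le A$ on $\{y\le a_1\}$. By induction, every partial sum of the series defining $\cG$ has density at most $A\Psi G$. Hence $\rho\le A\Psi$.

Iterating $\rho\ge I\widehat P\rho$ up to time $S_a$, for a fixed large $a$, gives
\[
\rho(x)\ge\Big(\min_{y\le a}\rho\Big)\,\E_x\prod_{j<S_a}I(\widehat X_j).
\]
This is bounded below, by Jensen's inequality and Lemma \ref{lem:lyap}(3). Since $\rho$ is bounded, \eqref{eq:rho} reads $\rho=\widehat P\rho+O(e^{-\alpha y})$. Therefore
\begin{equation}\label{eq:harm}
\rho(x)=\E_x\rho(\widehat X_{S_a})+O(e^{-\alpha a}).
\end{equation}

\emph{Step 2: nearby base points.} Fix $\bar m\in M$ and a chart $\iota$ around it. Consider $x=(m,y,u)$ and $\tilde x=(\tilde m,y,u)$, with $y\to\infty$, $m\to\bar m$ and $|m-\tilde m|\le e^{-\alpha y/3}$. We claim that $\rho(x)-\rho(\tilde x)\to0$.

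By the last part of Lemma \ref{lem:close}, we can couple the two reversed chains so that their depths and directions agree and $\iota(m_j)-\iota(\tilde m_j)$ stays constant. The probability of failure at step $j$ is at most $C(e^{-\alpha y_j}+|m-\tilde m|)$.

Fix a large $a$. By items 1 and 2 of Lemma \ref{lem:lyap}, with probability $1-o(1)$ the depth stays below $y^2$ until $S_a$, and $S_a\le y^7$. By item 3, the probability of failing or of leaving a fixed neighbourhood of $\bar m$ by time $S_a$ is then at most $Ce^{-\alpha a}+o(1)$. On the complementary event the endpoints are at distance $o(1)$ in the compact set $U\cap\{y\le a\}$, where $\rho$ is uniformly continuous. Thus \eqref{eq:harm} gives $\limsup|\rho(x)-\rho(\tilde x)|\le Ce^{-\alpha a}$. Letting $a\to\infty$ proves the claim.

\emph{Step 3: existence of the limit.} Let $\rho^+$ and $\rho^-$ be the upper and lower limits of $\rho$ as $y\to\infty$ and $m\to\bar m$. For $\ell\to\infty$, choose points $x^\pm$ of depth greater than $\ell$, with base points within $e^{-\alpha\ell}$ of $\bar m$, such that $\rho(x^\pm)\to\rho^\pm$. Run a reversed chain from each up to its own time $S_\ell$, and then for one more step. By \eqref{eq:harm} and \eqref{eq:rho}, the mean of $\rho$ at the endpoint is $\rho^\pm+o(1)$.

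By Lemmas \ref{lem:close} and \ref{lem:lyap}(3), with probability $1-o(1)$ both endpoints have depth within $\sqrt\ell$ of $\ell$, and base point within $e^{-\alpha\ell/2}$ of $\bar m$. The two values of $\rho$ then differ by at most $\rho^+-\rho^-+o(1)$.

For a fixed large $z$, both depths at time $S_\ell$ lie in $[\ell-z,\ell]$ with probability at least $1/2$. The kernel $\widehat q$ is positive and continuous. So, by Lemma \ref{lem:close}, the last steps can be coupled to give the same $(y,u)$ with probability at least $c$, independently of $\ell$. On that event Step 2 applies. We obtain $\rho^+-\rho^-\le(1-c)(\rho^+-\rho^-)$, so $\rho^+=\rho^-$.

The joint limit thus exists at every point of the compact set $M$. This implies that the limit is continuous and that the convergence is uniform.
\end{proof}

From now on $\tau=\tau_\eps$. Fix a smooth $\chi$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Let $\Phi_L$ be the function $\chi(y/L)$, corrected as in Lemma \ref{lem:gen} for the original chain. For large $L$ it vanishes outside $U$ and equals $1$ on $A_\eps$. By that lemma and \eqref{eq:outside}, on all of $\cX$,
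\begin{equation}\label{eq:Phi}
P\Phi_L-\Phi_L=-\frac{\lambda(m)}L\chi'\Big(\frac yL\Big)+\frac{D(m)}{2L^2}\chi''\Big(\frac yL\Big)+O\big(L^{-3}\mathbf 1_{[L/4,L]}(y)+e^{-c(L+y)}\big).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}: the stable phase}

Convergence is Lemma \ref{lem:dich}. To find the law of $X_\infty$, let $\phi$ be smooth on $M$ and put $\Phi=\phi(m)\Phi_L$. By Lemma \ref{lem:close}(2), $P\Phi-\Phi$ is $\phi(m)$ times \eqref{eq:Phi}, with an error of the same form. In particular it is $\cG$-integrable. Since $\nu(\Phi)=0$, Dynkin's formula gives
\[
\E_{\nu_0}[\phi(X_\infty);R=\infty]=\nu_0(\Phi)+\int(P\Phi-\Phi)\,d\cG .
\]
Let $L\to\infty$. By Proposition \ref{prop:green}, only the first term of \eqref{eq:Phi} contributes, and only where $\kappa\le0$. The limit is $\int\phi\,\rho_\infty\max(-\lambda,0)\,dm$. The law of $X_\infty$ is the sum of this measure for $\nu_0=P(x,\cdot)$ and a multiple of this measure for $\nu_0=\nu$. So it has the stated form.

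Almost surely only finitely many steps are taken outside $U$. By \eqref{eq:mart} and the law of large numbers for martingales, $y_j/j\to\lambda_\infty$. Hence $\tau/L\to1/\lambda_\infty$. Lemma \ref{lem:close}(2) now gives $\sum j|m_{j+1}-m_j|<\infty$ almost surely, because the sum of the conditional means is finite. So $\sum|m_j-X_\infty|<\infty$, and
\[
y_j=\lambda_\infty j+\cM_j+O(1)
\]
with a random constant.

The conditional variance of an increment of $\cM$ is a function of $(m_j,u_j)$ with stationary mean $\sigma^2(m_j)$, up to $O(e^{-\alpha y_j})$. Solving the Poisson equation for this function, as for $\psi_1$, shows that $\langle\cM\rangle_j-\sum_{i<j}\sigma^2(m_i)$ is a martingale with bounded increments plus $O(1)$. Thus $\langle\cM\rangle_j/j\to\sigma^2(X_\infty)$ almost surely.

This convergence and the conditional Lindeberg condition are the hypotheses of the stable functional central limit theorem \cite[Chapter 7]{HL}. It says that $L^{-1/2}\cM_{\lfloor L\cdot\rfloor}$ converges, jointly with $X_\infty$, to $\sigma(X_\infty)$ times an independent Brownian motion. The increments of $y_j$ are almost surely $O(\log j)$, so $\lambda_\infty\tau-L=-\cM_\tau+o(\sqrt L)$. Evaluating the limit at time $1/\lambda_\infty$ proves part I.

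\subsection{Proof of Theorem \ref{thm:main}: the unstable phase}\label{sec:unstable}

We begin with three facts valid whenever $\lambda_*\ge0$.

First, the initial cycle from $x$ is finite and misses $A_\eps$ with probability tending to one. By Proposition \ref{prop:green}, it spends a mean time $O(L)$ outside $A_\eps$. All time scales in parts II and III are much larger than $L$. So we may start from $\nu$, both for limit laws and for means, and we take $\nu_0=\nu$ from now on.

Second, put $p_L=\Pp_\nu(\tau<R)$, which tends to zero. The index of the first cycle that visits $A_\eps$ is geometric with parameter $p_L$, and
\begin{equation}\label{eq:wald}
\E_\nu\tau=\E_\nu(\tau\wedge R)/p_L .
\end{equation}

Third, if $\cG(\cX)<\infty$, the law of large numbers for the cycle lengths gives
\begin{equation}\label{eq:exp}
\frac{p_L}{\cG(A_\eps)}\,\mu(A_\eps)\,\tau=\frac{p_L\,\tau}{\E_\nu R}\Rightarrow\Exp ,
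\end{equation}
and the means converge by \eqref{eq:wald}.

Now let $\lambda_*>0$. By Proposition \ref{prop:green}, $\cG$ is finite and
\begin{equation}\label{eq:mass}
\cG(A_\eps)\sim\int_M\frac{\rho_\infty(m)}{\kappa(m)}\,e^{-\kappa(m)L}\,dm .
\end{equation}
Decomposing according to the last visit of the cycle to $A_\eps$,
\[
p_L=\int_{A_\eps}e_L\,d\cG,\qquad e_L(x)=\Pp_x(X_j\notin A_\eps\text{ for }1\le j<R).
\]
Let $e(m,z,u)$ be the probability that the linearized chain at $m$, started from $e^{-z}u$, satisfies $|v_j|>1$ for all $j\ge1$. We claim that $e_L(m,L+z,u)\to e(m,z,u)$, uniformly for bounded $z\ge0$.

For fixed $j_0$, the first $j_0$ increments and directions of the two chains are close in total variation, by Lemma \ref{lem:close}. When $j_0$ is large, the depth at that time is below $L-\lambda_*j_0/2$ with high probability. For small $s>0$ and large $a$, the process $e^{s(y+\psi_1)}$ is a supermartingale until $S_a$. So a return to $A_\eps$ before $S_a$ then has probability at most $Ce^{-cj_0}$. The same bound holds for any later return of the linearized chain.

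At time $S_a$ the orbit lies in the compact set $U\cap C_a$, except with probability $O(e^{-\alpha a})$. On that set the continuous functions $\Pp_x(\tau<R)$ decrease to zero, hence uniformly by Dini's theorem. Letting $L\to\infty$, and then $j_0,a\to\infty$, proves the claim.

The same truncation shows that $e$ is continuous, and $0<e<1$ because $q_m>0$. By Proposition \ref{prop:green}, $p_L$ is therefore asymptotic to the integral in \eqref{eq:mass} with the additional factor
\begin{equation}\label{eq:theta}
\theta(m)=\int_0^\infty\!\!\int\kappa(m)e^{-\kappa(m)z}\,h_m(u)\,e(m,z,u)\,du\,dz\ \in(0,1).
\end{equation}
Part II follows from \eqref{eq:exp}, with $\theta_\eps=p_L/\cG(A_\eps)$, and from Laplace's method.

\subsection{Proof of Theorem \ref{thm:main}: the critical phase}

Let $Q$ be the Hessian of $\kappa$ at $m_*$, and put $\rho_*=\rho_\infty(m_*)$ and $J=(2\pi)^{k/2}(\det Q)^{-1/2}$. For $k=0$ we read $J=1$, and integration over $\R^0$ is evaluation at $0$. Proposition \ref{prop:green} and Laplace's method give
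\begin{equation}\label{eq:slab}
\iint g(m,y,u)\,dm\,du\sim\rho_*J\,y^{-k/2}.
\end{equation}
So $\cG$ is finite exactly when $k\ge3$.

Let $z=z_L\ge0$ satisfy $2L^2z/\sigma_*^2\to w\in[0,\infty)$. Define
\[
\cG_L=\E_\nu\sum_{j<\tau\wedge R}e^{-zj}\delta_{X_j},\qquad\mathsf a_L=\E_\nu[e^{-z\tau};\tau<R].
\]
We have $\E_\nu e^{-z(\tau\wedge R)}=1-(1-e^{-z})\cG_L(\cX)$. Regeneration at time $R$ then gives
\begin{equation}\label{eq:laplace}
\E_\nu e^{-z\tau}=\frac{\mathsf a_L}{\mathsf a_L+(1-e^{-z})\,\cG_L(\cX)} .
\end{equation}
Write the density of $\cG_L$ on $U$ as $\rho_LG$. Then $0\le\rho_L\le\rho$, $\rho_L=0$ on $A_\eps$, and, as in \eqref{eq:rho},
\begin{equation}\label{eq:rhoL}
\rho_L=e^{-z}\widehat P\rho_L+O(e^{-\alpha y})\qquad(y<L).
\end{equation}

\emph{Step 1: depths small compared with $L$.} We claim that
\begin{equation}\label{eq:shallow}
\lim_{s\to0}\ \limsup_{L\to\infty}\ \sup_{y\le sL}\,(\rho-\rho_L)=0 .
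\end{equation}
For fixed $a$, we have $\rho_L\to\rho$ uniformly on $\{y\le a\}$, by the domination used in Lemma \ref{lem:apriori}. Start the reversed chain at depth $y\le sL$. By Lemma \ref{lem:lyap}, it reaches depth $\sqrt s\,L$ before $S_a$ with probability at most $Cs^{1/4}$, and it leaves $(a,\sqrt s\,L)$ in mean time at most $CsL^2$. Iterate \eqref{eq:rhoL} up to this exit and compare with \eqref{eq:harm}. Since $z=O(L^{-2})$, we get $\rho-\rho_L\le C(e^{-\alpha a}+s^{1/4})+o(1)$. This proves \eqref{eq:shallow}.

\emph{Step 2: depths of order $L$.} In normal coordinates at $m_*$, write $m=\tilde m/\sqrt L$ and $y=sL$, with $\tilde m\in\R^k$ and $0<s<1$ fixed. Then $L\kappa(m)\to K=\frac12\langle Q\tilde m,\tilde m\rangle$. Put
\[
\omega=\sqrt{K^2/4+w},\qquad F(s)=e^{Ks/2}\,\frac{\sinh(\omega(1-s))}{\sinh\omega},
\]
with $F=1-s$ if $\omega=0$. Then $F''-KF'=wF$, $F(0)=1$ and $F(1)=0$. We claim that $\rho_L(m,sL,u)\to\rho_*F(s)$.

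Stop the reversed chain at the first time $S$ when its depth leaves $(\sqrt L,L)$ or its base point has moved by more than $L^{-2}$. By Lemma \ref{lem:lyap}, $\E S\le CL^2$, and the second alternative has probability $o(1)$. A jump larger than $L^{1/4}$ up to time $S$ also has probability $o(1)$.

Before time $S$ we have $Lb(m_j)\to-\sigma_*^2K/2$ and $D(m_j)\to\sigma_*^2$ uniformly, by \eqref{eq:taylor} and \eqref{eq:sign}. Extend $F$ smoothly with compact support, and let $\widetilde F$ be the corrected version of $F(y/L)$. Lemma \ref{lem:gen} gives $e^{-z}\widehat P\widetilde F-\widetilde F=o(L^{-2})$ before time $S$. Hence
\[
\E\big[e^{-zS};\ y_S\le\sqrt L\big]\to F(s).
\]
On this event $\rho_L(\widehat X_S)\to\rho_*$ in probability, by \eqref{eq:shallow} and Proposition \ref{prop:green}. On $\{y_S\ge L\}$ we have $\rho_L(\widehat X_S)=0$. Iterating \eqref{eq:rhoL} up to $S$ proves the claim.

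So the density of $\cG_L$, integrated in $u$, tends to $\rho_*H(s)$, where $H(s)=e^{-Ks}F(s)$. By (d) it is at most $Ce^{-c|\tilde m|^2s}$ over a fixed neighbourhood of $m_*$, and at most $Ce^{-cy}$ elsewhere. We record that
\begin{gather*}
H''+KH'=wH,\qquad H(0)=1,\qquad H(1)=0,\\
H'(0)=-\frac K2-\omega\coth\omega,\qquad H'(1)=-\frac{\omega e^{-K/2}}{\sinh\omega}.
\end{gather*}

\emph{Step 3: the flux into the target.} Dynkin's formula gives $\mathsf a_L=\int(e^{-z}P\Phi_L-\Phi_L)\,d\cG_L$. Insert \eqref{eq:Phi}. The region $y<L/4$, and the base points away from $m_*$, contribute $O(e^{-cL})$. On the remaining region the rescaled integrand is dominated by $C(1+|\tilde m|^2)e^{-c|\tilde m|^2}$. By Step 2 and \eqref{eq:taylor},
\[
L^{1+k/2}\mathsf a_L\to\frac{\rho_*\sigma_*^2}2\int_{\R^k}\!\int_0^1(\chi''-K\chi'-w\chi)H\,ds\,d\tilde m .
\]
Integrating by parts, the inner integral is $-H'(1)$. Therefore
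\begin{equation}\label{eq:flux}
\mathsf a_L\sim\frac{\rho_*\sigma_*^2}{2L^{1+k/2}}\int_{\R^k}\frac{\omega e^{-K/2}}{\sinh\omega}\,d\tilde m .
\end{equation}
When $w=0$ the integrand is $K/(e^K-1)$. For $k\ge1$, the image of $d\tilde m$ under $K$ is $JK^{k/2-1}dK/\Gamma(k/2)$. Thus
\begin{equation}\label{eq:pL}
\mathsf a_L\sim p_L\sim\tfrac14\rho_*J\sigma_*^2\,k\,\zeta(1+k/2)\,L^{-1-k/2}\qquad(w=0,\ k\ge1).
\end{equation}

\emph{Step 4: the case $k\le1$.} The bound $e^{-c|\tilde m|^2s}$ is now integrable on $\R^k\times(0,1)$. So $\cG_L(\cX)\sim\rho_*L^{1-k/2}\iint H\,ds\,d\tilde m$. The equation for $H$ gives $w\int_0^1H=H'(1)-H'(0)-K$. By \eqref{eq:laplace} and \eqref{eq:flux},
\[
\E_\nu e^{-z\tau}\to\frac{\int_{\R^k}e^{-K/2}\,\omega/\sinh\omega\ d\tilde m}{\int_{\R^k}(\omega\coth\omega-K/2)\,d\tilde m}.
\]
The limit is continuous in $w$ and equals $1$ at $w=0$, so convergence in distribution follows. For $k=0$ the limit is $1/\cosh\sqrt w$. For $k=1$, a linear change of variable making $K/2=s^2$ gives the stated formula. Both transforms decay faster than any power of $w$, so neither law is exponential.

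\emph{Step 5: the case $k=2$.} By \eqref{eq:slab}, depths in $[sL,L]$ carry mass $O(\log(1/s))$. Together with \eqref{eq:shallow} and \eqref{eq:slab}, this gives $\cG_L(\cX)\sim\rho_*J\log L$. Take $z=w'\pi^2\sigma_*^2/(12L^2\log L)$ with $w'\ge0$, so that $w=0$. By \eqref{eq:pL}, $\mathsf a_L\sim\rho_*J\pi^2\sigma_*^2/(12L^2)$. Hence \eqref{eq:laplace} tends to $1/(1+w')$. The case $z=0$ and \eqref{eq:wald} give the mean.

\emph{Step 6: the case $k\ge3$.} By \eqref{eq:slab}, $\cG(A_\eps)\sim2\rho_*JL^{1-k/2}/(k-2)$. With \eqref{eq:pL},
\[
\frac{p_L}{\cG(A_\eps)}\sim\frac{k(k-2)\,\zeta(1+k/2)\,\sigma_*^2}{8L^2}.
\]
Now \eqref{eq:exp} completes the proof of Theorem \ref{thm:main}.\qed

\begin{proof}[Proof of Corollary \ref{cor:main}]
By part I and the coarea formula, the probability in item 1 is asymptotic to $\frac12t^{-2}\int_{\{\lambda=0\}}c_x/|\nabla\lambda|$.

For item 2, let $B\subset M$ be a closed set on which $\kappa>\kappa_*$. Then
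\[
\Pp_\nu\big(m(X_\tau)\in B\big)\le\cG\big(A_\eps\cap\{m\in B\}\big)/p_L\le Ce^{-L\min_B\kappa}/p_L .
\]
This tends to zero, since $p_L=e^{-\kappa_*L+o(L)}$ in both phases. The passage from $\nu$ to $x$ is as in Section \ref{sec:unstable}.

Item 3 follows from part III and the remark after Lemma \ref{lem:dich}.
\end{proof}

\section{Appendix: the standing assumptions for Stochastic Gradient Descent}

\begin{proof}[Proof of Corollary \ref{cor:sgd}]
Assumption (a) is given. For (b) we linearize the norm, as in the appendix of \cite{GC}. The increment $\Delta=X_1-x$ is Gaussian with bounded mean and covariance, and
\[
|x+\Delta|-|x|\le\min\Big(|\Delta|,\ \frac{\langle x,\Delta\rangle}{|x|}+\frac{|\Delta|^2}{2|x|}\Big).
\]
By uniform integrability,
\[
\limsup_{|x|\to\infty}PV/V\le\exp\big(-\gamma\delta C_0+\tfrac12\gamma^2\delta^2\sup\|\Sigma_0\|\big),
\]
which is less than $1$ for small $\gamma$. As $PV$ is locally bounded, (b) follows.

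Each $\nabla f_i$ vanishes on $M$, and $f=r^2$. So $(x-m-\delta\nabla f(x))/r$ and $\Sigma_0(x)/r^2\ge\varsigma I$ are smooth in $(m,u,r)$ up to $r=0$. This is (c) with $\beta=1$. Transported to $N_m$, the linearized chain is
\[
v'=\big(I-\delta\nabla^2f(m)\big)v+\delta\Big(\mathrm{Cov}_i\big(\nabla^2f_i(m)v\big)+\tfrac\varsigma2\langle\nabla^2f(m)v,v\rangle I\Big)^{1/2}\xi .
\]
For small $\delta$ we have $\E|v'|^2\le(1-c\delta)|v|^2$, so $\lambda<0$ on $M$. For every $\delta$, the density of $v'/(\delta|v|)$ is bounded by a constant independent of $\delta$, so $\lambda\ge\log\delta-C$. Continuity in $\delta$ follows as in Section \ref{sec:op}. The remaining assertions are Lemma \ref{lem:dich} and part II of Theorem \ref{thm:main}.
\end{proof}

\paragraph{An explicit example.} All cases of Theorem \ref{thm:main} occur for gradient systems, for every $k$ and $n$. Take \eqref{eq:sgd} with $\delta=1$. Near $M$ let $f=\frac12\mathrm{dist}(\cdot,M)^2$, and this time let $\Sigma_0=2\phi(m)^2fI$, with $\phi>0$ smooth. The same argument verifies (a)--(c). The linearized chain is $v'=\phi(m)|v|\xi$, with $\xi$ standard in $\R^n$. Hence
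\[
\Lambda_m(s)=-s\log\big(\sqrt2\,\phi(m)\big)+\log\frac{\Gamma((n-s)/2)}{\Gamma(n/2)},\qquad\lambda(m)=\log\phi(m)+\E\log|\xi| .
\]
The exponent $\kappa$ is a function of $\phi$ with positive derivative. So (d) holds whenever $\phi$ has a unique nondegenerate minimum, and multiplying $\phi$ by a constant moves the system through the three phases. All minimizers here are equally flat. In phases II and III the stopped algorithm nevertheless selects one of them, namely the one where the noise coefficient $\phi$ is smallest.

\end{document}
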